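# The Value of Reward Lookahead for Every Reward Family

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL), an agent that sees the rewards of the next $L$ steps can earn far more than one that knows only their distribution. Merlis, Baudry and Perchet (2024) characterized the competitive ratio between these agents when the reward distributions are unrestricted. We extend their theorem to arbitrary families of reward distributions. For fixed dynamics and rewards of a given shape, the lookahead advantage is at most the conditional value-at-risk of the shape, at a level equal to their ratio. The resulting bound on the gain is tight within a factor of $2$ for one-step lookahead and for deterministic dynamics. In general, it is tight within a factor depending only on $L$ and the number of actions. For worst-case dynamics, we determine the gain up to an absolute constant, for every family and every bound on the no-lookahead value. For example, with rewards in $[0,1]$ and no-lookahead value $v$, the guarantee $1/(SAH)$ becomes $\sqrt{v/(SAH)}$.

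## 1 Introduction

An RL agent moves between $S$ states, chooses among $A$ actions, and collects rewards for $H$ steps. In many applications it sees some rewards before acting. Merlis et al. (2024) measured the worth of this information by the *competitive ratio* (CR): the optimal value without lookahead divided by the optimal value with $L$ steps of lookahead. Their main theorem gives the worst-case CR for any dynamics. It also shows that the CR is at least $\max\{1/(SAH),\,1/((H-L+1)A^L)\}$, and that this is nearly tight.

The worst case is approached by *long-shot* rewards, which are nonzero with vanishing probability. If these are rescaled to $[0,1]$, both agents earn almost nothing. Consider instead a courier who is offered a preview of nearby orders. The courier knows that payments are capped, and that an ordinary shift already pays a fair amount. A bound driven by long-shots ignores both facts and may greatly overprice the preview.

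We determine how such knowledge changes the value of lookahead. **(i)** For fixed dynamics, we convert the CR of Merlis et al. into upper and lower bounds for every reward shape (Theorem 1). **(ii)** For worst-case dynamics, we find the gain from lookahead up to an absolute constant, for every reward family and all $S,A,H,L$ (Theorem 2). **(iii)** We derive explicit rates for bounded, exponential, Pareto and bounded-variance rewards.

**Related Work.** The closest work is Merlis et al. (2024). We use their model, adapt two of their arguments (Lemmas 2 and 3), and build on their delayed tree. Later work on lookahead addresses planning and learning (Merlis, 2024, 2026; Pla et al., 2026). Mai and Jaillet (2020) give a Bellman equation for one-step lookahead with prescribed reward marginals. Cristi and Oren (2024) bound a different ratio, between one-step and full lookahead on an acyclic graph, through the width of the graph.

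Bounding a maximum by a threshold plus the expected excesses is classical (Lai and Robbins, 1976; Meilijson and Nádas, 1979). The upper bound in Theorem 1 is a short application of this idea, and the main work there lies in the lower bounds. We also use potential-based rewards (Ng et al., 1999), single-threshold stopping (Samuel-Cahn, 1984), and the level-set rounding familiar from flow–cut duality. Lemma 4 is a standard exponential-moment bound, in the spirit of Russo and Zou (2016).

## 2 Preliminaries

We consider episodic tabular MDPs with $S,A\ge2$. The *dynamics* $P$ consist of the transition kernels $P_h$ and the initial distribution. They are *deterministic* if all of these are point masses. We write $x=(h,s,a)$ for a triple and $x_h=(h,s_h,a_h)$ for the triple visited at step $h$.

Rewards $R(x)$ are non-negative, with finite expectations $r(x)$. They are independent across steps and independent of the transitions. Rewards of the same step may be arbitrarily correlated.

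### 2.1 Lookahead Values and Reward Tails

Fix $L\in[H]$. An $L$-lookahead agent sees all rewards of step $h$ just before acting at step $t_L(h)=\max\{h-L+1,1\}$. Its optimal value is $V^L$, and the optimal value without lookahead is $V^0=V^0(r)$. We let agents use memory and private randomness. This does not change the optimal values, since the current state and the visible rewards together form a Markov state.

For a distribution $F$ with mean $m_F$, let $Q_F$ be its *nonincreasing* quantile function on $(0,1)$. Define
$$\mathrm{CVaR}_F(\alpha)=\frac1\alpha\int_0^\alpha Q_F(u)\,du,\qquad G_F(\alpha)=\mathrm{CVaR}_F(\alpha)-m_F .$$
Thus $G_F(\alpha)$ is the gain from receiving only the best $\alpha$-fraction of outcomes.

By breaking ties at random, a reward with law $F$ can be written as $R(x)=Q_F(U(x))$. The *rank* $U(x)$ is uniform on $(0,1)$, and ranks of different steps are independent. We may assume that ranks are revealed with the rewards, since an agent can sample them from their conditional law given the rewards of that step.

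### 2.2 Occupancy Measures

Let $d^\pi_h(s)$ and $d^\pi(x)$ be the visitation probabilities of a Markovian policy $\pi$. Let $d_h^*(s\mid s_t=s')$ be the largest probability of reaching $s$ at step $h$ from $s'$ at step $t$. For $x=(h,s,a)$, set
$$\lambda^\pi(x)=\sum_{s'}d^\pi_{t_L(h)}(s')\,d_h^*(s\mid s_{t_L(h)}=s'),\qquad \Lambda(r)=\max_\pi\sum_x\lambda^\pi(x)r(x).$$
Merlis et al. (2024, Proposition 1) prove that $\Lambda(r)$ is the supremum of $V^L$ over all reward distributions with expectations $r$. Their worst-case ratio $CR^L(P)$ therefore satisfies
$$\frac1{CR^L(P)}=\sup_{r\ge0:\;V^0(r)>0}\frac{\Lambda(r)}{V^0(r)}.\tag{1}$$

Finally, define
$$B=\min\{SA,A^L\},\qquad b_h=\min\{B,A^h\},\qquad N_n=\sum_{h=1}^n b_h,\qquad D=\lceil\log_AB\rceil .$$
Note that $N_H\le HB$ and $N_H\le\min\{SAH,\,2(H-L+1)A^L\}$.

## 3 Competitiveness Under a Given Reward Shape

A *shape* is a non-negative random variable $Z$ with mean one. Let $CR^L_Z(P)$ be the infimum of $V^0/V^L$ over all $r$ with $V^0(r)>0$ and all reward distributions in which each $R(x)$ is distributed as $r(x)Z$.

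**Theorem 1** (CR for a given shape; proof in Appendix A). *Fix any $P$, $L$ and $Z$, and let $G=G_Z(CR^L(P))$.*

<u>All dynamics:</u>
$$1+\frac{G}{3LB}\;\le\;\frac1{CR_Z^L(P)}\;\le\;1+G .$$

<u>One-step lookahead or deterministic dynamics:</u> *If $L=1$ or $P$ is deterministic, then*
$$1+\frac G2\;\le\;\frac1{CR_Z^L(P)}\;\le\;1+G,$$
*and the lower bound holds with mutually independent rewards.*

*Proof sketch.* For the upper bound, we cut each reward at a fixed multiple of its mean and treat the excess as a long-shot. For the lower bounds, we use expectations under which all no-lookahead policies have equal value. Under deterministic dynamics, these can be rounded to a stopping problem.

Under stochastic dynamics, the agent follows a default policy and deviates when it sees a high reward. If deviations preserve most future opportunities, the agent gains a lot. Otherwise, we turn the lost opportunities into new reward expectations, which the same deviations collect. ∎

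For long-shot $Z$ we have $1+G=1/CR^L(P)$, which recovers the guarantee of Merlis et al. For lighter tails, the guarantee is much stronger. Since $B\le A^L$, the factor between our upper and lower bounds is bounded independently of $S$, $H$, $P$ and $Z$. For stochastic dynamics, this factor must be exponential in $L$ (Proposition 1 in Appendix C).

## 4 Competitiveness Under a Given Reward Family

Constraints such as boundedness are not scale-invariant, so the gain also depends on how much the standard agent earns. Let $\mathcal F$ be any nonempty family of distributions on $[0,\infty)$ with finite positive means, and let $v\in(0,\infty]$. Let $\mathcal E(\mathcal F,v)$ be the set of environments with $V^0\le v$ in which every reward is identically zero or has a law in $\mathcal F$. Define
$$\Phi=\sup_{F\in\mathcal F}\max_{n\in[H]}\;\min\Big\{\frac Hn,\frac v{m_F}\Big\}\,G_F\Big(\frac1{N_n}\Big).$$
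Define $\Psi$ in the same way, with $\mathrm{CVaR}_F$ in place of $G_F$.

**Theorem 2** (Worst-case environments for a given family; proof in Appendix B). *The following hold for all $S,A\ge2$, $L\in[H]$, $\mathcal F$ and $v$.*

<u>Worst-case gain:</u>
$$\frac{\Phi}{10}\;\le\;\sup_{\mathcal E(\mathcal F,v)}\big(V^L-V^0\big)\;\le\;15\,\Phi .$$

<u>Worst-case value:</u>
$$\frac{\Psi}{42}\;\le\;\sup_{\mathcal E(\mathcal F,v)}V^L\;\le\;16\,\Psi .$$

*Both lower bounds hold with i.i.d. nonzero rewards. The second also holds over stationary environments.*

*Proof sketch.* In $n$ steps, a delayed tree lets the lookahead agent choose among $\Theta(N_n)$ rewards. Running about $\min\{H/n,v/m_F\}$ trees in sequence gives the lower bounds.

For the upper bounds, we split the excess of each reward over its mean into three terms. The first is proportional to the mean and is charged to $V^0$. The second is logarithmic in the rank and is controlled by the number of action sequences. The third is rare and is treated as a long-shot. ∎

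So for every family, a sequence of identical trees carrying a single reward law is near-worst-case. The family only determines which law to use and how long each tree runs.

## 5 Examples

**Unrestricted rewards.** We always have $G_F(\alpha)\le m_F(1/\alpha-1)$, with equality for long-shots. Hence $\Phi=v(N_H-1)$, and the worst-case CR is $\Theta(1/N_H)$ for every $S$. This recovers the worst-case-environment bounds of Merlis et al. up to constants.

**Rewards in $[0,1]$.** In the usual normalization of RL, every environment satisfies
$$V^L\le\sqrt{N_HV^0},\qquad\text{so}\qquad \frac{V^0}{V^L}\ge\sqrt{\frac{V^0}{N_H}}\ge\sqrt{\frac{V^0}{SAH}}.\tag{2}$$
This improves on the ratio $1/N_H$ whenever $V^0>1/N_H$. Theorem 2 gives the complete answer. The largest lookahead value is $\Theta(vN_H)$ for $v\le1/N_H$, and it is
$$\Theta\left(\min\Big\{\sqrt{vHB},\;\frac{H}{1+\log_A(H/v)}\Big\}\right)\qquad\text{for }\frac1{N_H}\le v\le H.\tag{3}$$
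Both statements are proved in Appendix C.2.

**Exponential and Pareto rewards.** For exponential $Z$, we have $G_Z(\alpha)=\ln(1/\alpha)$. Lookahead then multiplies the value by at most $1+\ln(1/CR^L(P))\le1+\ln(SAH)$. For Pareto $Z$ with index $p>1$, we have $\mathrm{CVaR}_Z(\alpha)=\alpha^{-1/p}$, so $CR^L_Z(P)\ge CR^L(P)^{1/p}$.

For the family of all positive multiples of a shape $Z$, we have $\Phi=vG_Z(1/N_H)$. The worst-case ratios in these two examples are therefore $\Theta(1/\ln N_H)$ and $\Theta(N_H^{-1/p})$.

**Bounded variance.** If all variances are at most $\sigma^2$ and $H\ge2D$, the largest gain is $\Theta(\sigma H\sqrt{B/D})$ (Appendix C.3). This order is attained by many short trees.

## 6 Conclusions and Future Work

We characterized the worst-case gain from reward lookahead for every reward family, and showed how the long-shot ratio of given dynamics controls every reward shape. Our characterizations hold up to the stated factors, and we did not optimize the constants. For stochastic dynamics with long lookahead, Proposition 1 shows that $CR^L(P)$ can greatly overstate the gain. Finding a coefficient that is accurate in that regime remains open.

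## A Proofs for a Given Reward Shape

The lemmas used below are in Appendix D. Write $C=1/CR^L(P)$ and $\epsilon=1/C$, so that $G=G_Z(\epsilon)$. Taking $r=1$ at step $1$ and $r=0$ elsewhere in (1) gives $C\ge A\ge2$.

**Upper bound.** Let $\theta=Q_Z(\epsilon)\ge0$. Then
$$R(x)\le\theta r(x)+r(x)\big(Q_Z(U(x))-\theta\big)_+ .$$
By Lemma 2, (1) and Lemma 1(c),
$$V^L\le\theta V^0+\mathbb E(Z-\theta)_+\,\Lambda(r)\le\big(\theta+C\,\mathbb E(Z-\theta)_+\big)V^0=(1+G)V^0 .$$

**Setup for the lower bounds.** We may assume $G>0$. Define $g$ by $1/CR_Z^L(P)=1+gG$. Then every reward distribution of shape $Z$ satisfies
$$V^L-V^0\le gG\,V^0.\tag{4}$$

Call an expectation vector $\rho\ge0$ *balanced* if
$$\rho(h,s,a)=V_h(s)-\sum_{s'}P_h(s'\mid s,a)V_{h+1}(s')$$
for some functions $V_h$ with $V_{H+1}=0$. By telescoping, every agent, with or without lookahead, then satisfies
$$\mathbb E\sum_h\rho(x_h)=\mathbb E V_1(s_1)=V^0(\rho).\tag{5}$$

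Given any $w\ge0$, let $\bar w$ be the balanced vector defined by the optimal value function of $w$. The Bellman equations give $\bar w\ge w$, with equality at optimal actions, and $V^0(\bar w)=V^0(w)$.

The ratio in (1) is homogeneous and depends only on reachable triples. It is continuous on the simplex over those triples, so the supremum is attained. Balancing does not decrease the ratio. We can therefore fix a balanced $r$ with
$$V^0(r)=1,\qquad\Lambda(r)=C.$$

**Deterministic dynamics.** Let $V$ be the potential defining $r$, and let $s^+$ denote the successor state of $x=(h,s,a)$. Along every trajectory, $V$ is nonincreasing and goes from $1$ to $0$. For $\tau\in(0,1)$, let
$$E_\tau=\{x\text{ reachable}:\;V_{h+1}(s^+)\le\tau<V_h(s)\}.$$
Every trajectory meets $E_\tau$ exactly once. Moreover, $r(x)=\int_0^1\mathbf 1\{x\in E_\tau\}\,d\tau$ for reachable $x$.

The objective defining $\Lambda(r)$ is linear in the occupancy measure, so a deterministic $\pi$ attains it. For this policy $\lambda^\pi(x)\in\{0,1\}$, and
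$$C=\int_0^1\big|\{x\in E_\tau:\lambda^\pi(x)=1\}\big|\,d\tau .$$
Hence some $E_\tau$ contains $M\ge C$ triples with $\lambda^\pi(x)=1$. Put independent copies of $Z$ on $E_\tau$ and zero elsewhere, so that $V^0=1$.

The lookahead agent follows $\pi$ and inspects these $M$ triples in order of their steps, each when it is revealed. It selects one by the rule of Lemma 5 and navigates to it. This is possible because the agent has followed $\pi$ so far and $\lambda^\pi(x)=1$. Its gain is
$$\big(1-(1-\epsilon)^{M-1}\big)G\ge G/2,$$
since $(1-\epsilon)^{-(C-1)}=(1+\frac1{C-1})^{C-1}\ge2$.

**One-step lookahead.** Here $\lambda^\pi(h,s,a)=d_h^\pi(s)$. Let $w(h,s,a)=\sum_{a'\ne a}r(h,s,a')$. By (5), the $w$-value of any Markovian $\pi$ is $\sum_x\lambda^\pi(x)r(x)-1$. Hence $V^0(w)=C-1$. Let $\pi$ be deterministic and optimal for $w$ at every step and state.

Take all ranks independent. At each step, the agent looks for actions other than $\pi_h(s_h)$ with rank at most $\epsilon$. It plays a uniformly random such action if one exists, and plays $\pi_h(s_h)$ otherwise. Thus it plays $\pi_h(s_h)$ with probability $q=(1-\epsilon)^{A-1}$, and each other action with probability $p=(1-q)/(A-1)$. Bernoulli's inequality gives $1/q\ge1+\frac{A-1}{C-1}$, so $q/p\le C-1$.

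For this agent, define
$$Y(\rho)=\mathbb E\sum_h\rho(x_h)\mathbf 1\{a_h\ne\pi_h(s_h)\},\qquad X=\mathbb E\sum_h w(h,s_h,\pi_h(s_h)).$$
Given $x_h$, the rank $U(x_h)$ is uniform on $(0,\epsilon)$ if the agent deviated from $\pi$, and uniform on $(0,1)$ otherwise. So for balanced $\rho$ and rewards $\rho(x)Q_Z(U(x))$, the agent's value is $V^0(\rho)+G\,Y(\rho)$. By (4),
$$Y(\rho)\le gV^0(\rho).$$

Applying this to $r$ gives $pX=Y(r)\le g$. Applying it to $\bar w$, and using (5) and the fact that $\bar w=w$ at the actions of $\pi$, gives
$$C-1=Y(\bar w)+qX\le g(C-1)+\frac qp\,g\le2g(C-1).$$
Hence $g\ge1/2$. We used (4) only for independent rewards, so the same bound holds when the infimum is restricted to them.

**General dynamics.** We first show that $g\ge\epsilon$. Put unit expectations at step $1$ only, and give two actions the ranks $U$ and $1-U$. Choosing the smaller rank gains $G_Z(1/2)$. By Lemma 1(b), this is at least $\epsilon G$.

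*Step I: excursions.* Take a policy attaining $\Lambda(r)=C$, and split the sum by the residue of $h$ modulo $L$. Some residue class $h_1<h_2<\cdots$ contributes at least $C/L$. Put $t_i=t_L(h_i)$. The windows $I_i=\{t_i,\dots,h_i\}$ are disjoint and have length at most $L$.

Consider the excursion of Lemma 3 on $I_i$, started at a state $s$. For every action $a$, let $w(t_i,s,a)=w_i(s)$ be the expectation of $r(x_{h_i})$ under this excursion. Set $w=0$ at all other steps. Since $b_h\le B$,
$$W:=V^0(w)\ge\frac{C}{LB}.$$

Let $\pi$ be deterministic and optimal for $w$ at every step and state. Let $\xi_i$ be independent Bernoulli($\epsilon$) coins. Our agent runs the excursion on $I_i$ if $\xi_i=1$, and follows $\pi$ at all other times.

*Step II: tying the coins to rewards.* Choose any subset of the windows, and one step $j_i\in I_i$ in each chosen window. We claim that for every balanced $\rho$,
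$$\mathbb E\sum_i\xi_i\,\rho(x_{j_i})\le2gV^0(\rho),\tag{6}$$
where the sum runs over the chosen windows.

To see this, give all triples of step $h$ a common rank $U_h$, and use the rewards $\rho(x)Q_Z(U_h)$. In the chosen windows, realize the coins as $\xi_i=\mathbf 1\{U_{j_i}\le\epsilon\}$. This is allowed because $U_{j_i}$ is visible at step $t_i$. The other coins are private.

Given the coins and the trajectory, $Q_Z(U_h)-1$ has mean $G(\xi_i-\epsilon)/(1-\epsilon)$ if $h=j_i$, and mean zero otherwise. By (4) and (5),
$$\frac G{1-\epsilon}\,\mathbb E\sum_i(\xi_i-\epsilon)\rho(x_{j_i})\le gG\,V^0(\rho).$$
Since $\mathbb E\sum_i\rho(x_{j_i})\le V^0(\rho)$ and $\epsilon\le g$, this proves (6).

*Step III: bounding $g$.* At the actions of $\pi$ we have $\bar w=w$. So (5) gives
$$W\le\mathbb E\sum_iw_i(s_{t_i})+\mathbb E\sum_i\xi_i\sum_{h\in I_i}\bar w(x_h).$$
The coin $\xi_i$ is independent of $s_{t_i}$, so the first term equals $C\,\mathbb E\sum_i\xi_ir(x_{h_i})$. By (6), it is at most $2gC\le2gLBW$.

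Applying (6) to $\bar w$, once for each position within a window, bounds the second term by $2gLW$. Therefore
$$g\ge\frac1{2L(B+1)}\ge\frac1{3LB}.\qquad∎$$

## B Proofs for a Given Reward Family

**Upper bounds.** Assume $\Phi<\infty$ and fix an environment in $\mathcal E(\mathcal F,v)$. Put
$$\eta=\frac\Phi H,\qquad\theta_x=\frac{\Phi\,r(x)}v,\qquad n_0=\min\{2D,H\},\qquad u_0=\frac1{N_{n_0}}.$$
Fix $x$ with reward law $F\in\mathcal F$, and let $y(u)=Q_F(u)-r(x)$. The definition of $\Phi$ gives
$$G_F(1/N_n)\le\theta_x+\eta n\qquad\text{for all }n\in[H].\tag{7}$$

*Ranks $u\ge u_0$.* Let $n\le n_0$ be the least index with $u\ge1/N_n$. By Lemma 1(a) and (7), $y(u)\le\theta_x+\eta n$.

If $n\ge2$, then $1/u>N_{n-1}\ge b_{n-1}\ge A^{\min\{n,D\}-1}$. Since $n\le2D$, we get
$$n\le2\min\{n,D\}\le2+2\log_A(1/u).$$
This bound also holds for $n=1$.

*Ranks $u<u_0$.* Let $e_x(u)=(y(u)-\theta_x)_+\mathbf 1\{u<u_0\}$. We claim that
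$$\int_0^1e_x(u)\,du\le\frac{2(\theta_x+\Phi)}{N_H}.\tag{8}$$
Since $y$ is nonincreasing, the integral is either zero or equal to $\alpha(G_F(\alpha)-\theta_x)$ for some $\alpha\in(0,u_0]$.

If $\alpha\le1/N_H$, then Lemma 1(b), (7) and $N_H\ge2$ give
$$\alpha G_F(\alpha)\le\frac{G_F(1/N_H)}{N_H-1}\le\frac{2(\theta_x+\Phi)}{N_H}.$$

Otherwise, $1/N_n<\alpha\le1/N_{n-1}$ for some $n$ with $n_0<n\le H$. Then $n>2D$, so $N_{n-1}\ge(n-D)B\ge nB/2$. By Lemma 1(a) and (7),
$$\alpha\big(G_F(\alpha)-\theta_x\big)\le\frac{\eta n}{N_{n-1}}\le\frac{2\Phi}{HB}\le\frac{2\Phi}{N_H}.$$
This proves (8).

*Summing along the trajectory.* Together, the two ranges give
$$R(x)\le r(x)+\theta_x+2\eta\Big(1+\log_A\frac1{U(x)}\Big)+e_x(U(x)).$$
This also holds for identically zero rewards, with $e_x=0$. Sum it along the trajectory of any $L$-lookahead agent and take expectations.

- By Lemma 2, the first term contributes at most $V^0$, and the second at most $\Phi V^0/v\le\Phi$.
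- By Lemma 4, the third term contributes at most $2\eta(H+4H)=10\Phi$.
- By Lemma 2, (8) and Lemma 3, the last term contributes at most $\frac2{N_H}\sum_x\lambda^\pi(x)(\theta_x+\Phi)\le4\Phi$.

Hence $V^L\le V^0+15\Phi$.

Taking $n=1$ in the definition of $\Psi$ shows that $V^0\le\min\{v,H\sup_Fm_F\}\le\Psi$. Since $\Phi\le\Psi$, we also get $V^L\le16\Psi$.

**The tree.** For the lower bounds, fix $F\in\mathcal F$ and $n\in[H]$. Put
$$\kappa=\min\{H/n,\,v/m_F\},\qquad\epsilon=1/N_n,\qquad j_h=\min\{S-1,A^{L-1},A^{h-1}\},\qquad J=j_n.$$
Since $S\le2(S-1)$ and $A\le2(A-1)$, we have $b_h\le4(A-1)j_h$. Therefore
$$(A-1)\sum_{h\le n}j_h\ge N_n/4.\tag{9}$$

The states are the nodes $0,\dots,J-1$ and a non-rewarding terminal state. Any remaining states are unreachable. The actions are $0,\dots,A-1$. Action $a$ at node $i$ leads to node $Ai+a$ if $Ai+a<J$, and is an *exit* otherwise. In particular, action $0$ waits at the root $0$. Exits carry independent rewards with law $F$, and all other rewards are zero.

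Any node $i<j_h$ can be reached from the root in exactly $h-t_L(h)=\min\{h,L\}-1$ steps. To do so, play the base-$A$ digits of $i$, padded with leading zeros. So an agent waiting at the root can still take any step-$h$ exit at such a node after seeing its reward.

If $\kappa\ge1$, let $k=\lfloor\kappa\rfloor$ and $\beta=1$. Otherwise, let $k=1$ and $\beta=\kappa$. The initial state is the root with probability $\beta$, and the terminal state otherwise. In both cases,
$$kn\le H,\qquad\beta km_F\le v,\qquad\beta k\ge\kappa/2.$$
Divide the first $kn$ steps into $k$ blocks of length $n$. Below, $h$ counts steps within a block. During each block, our agents use only the ranks of that block.

**Lower bound on the gain.** Before the last step of a block, exits lead to the terminal state, where the agent stays. At the last step of a block, we make every action at every node an exit, and send every state to the root. There are no rewards after block $k$. A trajectory starting at the root takes exactly one exit per block, so $V^0=\beta km_F\le v$.

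At a step $h<n$, the nodes $i<j_h$ have $Aj_h-j_{h+1}$ exits. At step $n$, they have $Aj_n$ exits. The total over a block is
$$M=1+(A-1)\sum_{h\le n}j_h\ge1+N_n/4.$$
In each block, the agent waits at the root and applies Lemma 5 to these exits, in order of their steps. It gains at least $(1-e^{-1/4})G_F(\epsilon)\ge G_F(\epsilon)/5$ per block. Hence
$$V^L-V^0\ge\frac{\beta k}5\,G_F(\epsilon)\ge\frac\kappa{10}\,G_F(\epsilon).$$

**Lower bound on the value.** Now keep the tree the same at all steps, and make the terminal state absorbing. Each exit leads to the terminal state with probability $1/k$, and to the root otherwise. This environment is stationary. Starting from the root, any agent takes at most $k$ exits in expectation, so $V^0\le\beta km_F\le v$.

Let $\ell\ge1$ be the number of $h\le n$ with $j_h=J$. The other $j_h$ are distinct powers of $A$ below $J$, so $\sum_{h\le n}j_h\le(\ell+2)J\le3\ell J$. By (9), these $\ell$ steps offer $(A-1)J\ell\ge N_n/12$ exits.

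In each block, the agent takes the first of these exits with rank at most $\epsilon$, if there is one. It waits at all other times. Such an exit exists with probability at least $1-e^{-1/12}\ge1/13$, and its conditional expected reward is $\mathrm{CVaR}_F(\epsilon)$.

The agent starts block $i+1$ at the root with probability at least $\beta(1-1/k)^i$, independently of the ranks in that block. Summing over $i=0,\dots,k-1$,
$$V^L\ge\frac{\beta k(1-1/e)}{13}\,\mathrm{CVaR}_F(\epsilon)\ge\frac\kappa{42}\,\mathrm{CVaR}_F(\epsilon).$$
Taking suprema over $F$ and $n$ proves both lower bounds. ∎

## C Analyzing Specific Environments and Families

### C.1 Weakly Controlled Trees

**Proposition 1.** *For $A=2$ and every $L=H$, there are dynamics $P$ and a shape $Z$ such that*
$$\frac1{CR_Z^L(P)}-1\le2L\,(5/6)^{L/2}\,G_Z\big(CR^L(P)\big).$$

*Proof.* The states are binary strings, starting from the empty string. Action $a\in\{0,1\}$ appends $a$ with probability $3/4$, and appends $1-a$ otherwise. Putting unit expectations at step $H$ in (1) gives
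$$C:=1/CR^L(P)\ge2^H(3/4)^{H-1}\ge(3/2)^H.$$
Let $Z=C$ with probability $1/C$, and $Z=0$ otherwise. Then $G_Z(1/C)=C-1$ and $\|Z\|_2=\sqrt C$.

Define $T(z_0,z_1)=\frac14\max\{3z_0+z_1,\,z_0+3z_1\}$. We claim that non-negative random variables $X_0,X_1$ with $\rho_i=\|X_i\|_2$ satisfy
$$\|T(X_0,X_1)\|_2\le\sqrt{5/4}\;T(\rho_0,\rho_1).\tag{10}$$
This is immediate if some $\rho_i$ is zero, so assume $\rho_0\ge\rho_1>0$. By Cauchy–Schwarz,
$$16\,T(X_0,X_1)^2\le(9\rho_0+\rho_1)\Big(\frac{X_0^2}{\rho_0}+\frac{X_1^2}{\rho_1}\Big).$$
The right side has expectation $(3\rho_0+\rho_1)^2+4\rho_0\rho_1$. This is at most $\frac54(3\rho_0+\rho_1)^2$, because $(9\rho_0-\rho_1)(\rho_0-\rho_1)\ge0$. This proves (10).

Given the rewards, the full-lookahead value from $(h,s)$ is at most $X_h(s)$, where $X_{H+1}=0$ and
$$X_h(s)=\sum_aR(h,s,a)+T\big(X_{h+1}(s0),X_{h+1}(s1)\big).$$
Let $z_h(s)$ solve the same recursion with $r$ in place of $R$. Backward induction using (10) gives
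$$\|X_h(s)\|_2\le\sqrt C\,(5/4)^{(H-h)/2}z_h(s).$$

At the initial state, $z_1=\max_\pi\sum_{h,s,a}d_h^\pi(s)r(h,s,a)$. Lemma 3, applied with lookahead $1$, bounds this by $2HV^0$. Thus $\Gamma:=1/CR_Z^L(P)\le2H(5/4)^{H/2}\sqrt C$. Since $\Gamma\le C$,
$$\frac{\Gamma-1}{C-1}\le\frac\Gamma C\le2H(5/6)^{H/2}.\qquad∎$$

### C.2 Rewards in $[0,1]$

By Lemma 2 and $R\le1$, the expected reward that an agent collects at $x$ is at most
$$\min\{d^\pi(x),\lambda^\pi(x)r(x)\}\le\sqrt{\lambda^\pi(x)\cdot d^\pi(x)r(x)}.$$
Summing over $x$ and using Cauchy–Schwarz and Lemma 3 proves (2).

Next, $\mathrm{CVaR}_F(1/N_n)\le\min\{1,m_FN_n\}$, and both terms are attained by Bernoulli($1/N_n$). Hence
$$\Psi=\max_{n\in[H]}\min\{H/n,\,vN_n\}.$$
For $v\le1/N_H$, this equals $vN_H$.

For $1/N_H\le v\le H$, let $n^*\le H$ be the least $n$ with $nN_n\ge H/v$. Then $H/n^*\le\Psi\le2H/n^*$. Put
$$y=\max\Big\{1,\;\log_A(H/v),\;\sqrt{H/(vB)}\Big\}.$$
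Since $nN_n\le\min\{n^2B,A^{2n}\}$, we have $n^*\ge y/2$. For $k=\lceil y\rceil$, we have $2kN_{2k}\ge k^2b_k\ge H/v$, so $n^*\le2k\le4y$. Thus $\Psi=\Theta(H/y)$, and Theorem 2 gives (3).

### C.3 Bounded Variance

If $F$ has variance at most $\sigma^2$, Cauchy–Schwarz gives $G_F(\alpha)\le\sigma\sqrt{1/\alpha-1}$. A scaled Bernoulli($\alpha$) attains this bound. With $v=\infty$, we therefore have
$$\Phi=\sigma H\max_{n\in[H]}\frac{\sqrt{N_n-1}}n.$$
For every $n$, we have $N_n/n^2\le b_n/n\le2B/D$. For $n<D$, this uses the fact that $A^n/n$ is nondecreasing. On the other hand, $N_{2D}-1\ge DB$. So $\Phi=\Theta(\sigma H\sqrt{B/D})$ when $H\ge2D$.

## D Auxiliary Lemmas

**Lemma 1.** *For $\alpha\in(0,1)$:*

*(a) $G_F$ is non-negative and nonincreasing, and $Q_F(\alpha)-m_F\le G_F(\alpha)$.*

*(b) $\alpha G_F(\alpha)/(1-\alpha)$ is nondecreasing.*

*(c) If $R\sim F$ and $\theta=Q_F(\alpha)$, then $\mathrm{CVaR}_F(\alpha)=\theta+\mathbb E(R-\theta)_+/\alpha$.*

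*Proof.* Parts (a) and (c) follow from the monotonicity of $Q_F$. For (b), the function $\alpha G_F(\alpha)$ is concave and vanishes at $1$. The slope of its chord from $\alpha$ to $1$ is therefore nonincreasing in $\alpha$. ∎

**Lemma 2.** *For every $L$-lookahead agent, there is a Markovian $\pi$ with the same visitation probabilities. In particular, $\mathbb E\sum_hr(x_h)\le V^0(r)$. Moreover, for every $x=(h,s,a)$ and measurable $f\ge0$,*
$$\mathbb E\big[f(U(x))\mathbf 1\{x_h=x\}\big]\le\lambda^\pi(x)\int_0^1f(u)\,du.$$

*Proof.* Let $\pi_h(a\mid s)=\Pr(a_h=a\mid s_h=s)$. Transitions are independent of rewards, so the visitation probabilities agree by induction on $h$.

Let $t=t_L(h)$. The state $s_t$ is reached before step $h$ is revealed, so it is independent of $U(x)$. Given all ranks and the history up to $s_t$, the probability of visiting $x$ is at most $d_h^*(s\mid s_t)$. Hence $\Pr(x_h=x\mid U(x))\le\lambda^\pi(x)$, which proves the last claim. ∎

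**Lemma 3.** *Fix $h$, and let $t=t_L(h)$. From every state $s'$ at step $t$, there is a no-lookahead strategy for steps $t,\dots,h$, called an excursion, that visits each $(h,s,a)$ with probability at least $d_h^*(s\mid s_t=s')/b_h$. Consequently, for every Markovian $\pi$ and every $r\ge0$,*
$$\sum_x\lambda^\pi(x)\le N_H,\qquad\sum_x\lambda^\pi(x)r(x)\le N_HV^0(r).$$

*Proof.* We have $b_h=\min\{SA,A^{h-t+1}\}$. If $b_h=SA$, choose $(s,a)$ uniformly and maximize the probability of visiting it. Otherwise, act uniformly at random. Every path then has at least $A^{-(h-t+1)}$ times its probability under any other policy.

Now follow $\pi$ until step $t$ and then run the excursion. This no-lookahead agent visits each step-$h$ triple $x$ with probability at least $\lambda^\pi(x)/b_h$. The step-$h$ parts of the two sums are therefore at most $b_h$ and $b_hV^0(r)$. Sum over $h$. ∎

**Lemma 4.** *Every lookahead agent satisfies $\mathbb E\sum_h\log_A(1/U(x_h))\le4H$.*

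*Proof.* Let $f(u)=1/(2\sqrt u)$, which has integral one on $(0,1)$. Given all ranks, the probability of a trajectory is at most the product of its initial and transition probabilities. These products sum to $A^H$ over all trajectories.

Along a fixed trajectory, the ranks are independent. Hence $\mathbb E\prod_hf(U(x_h))\le A^H$. Jensen's inequality now gives
$$\mathbb E\sum_h\ln\frac1{U(x_h)}\le2H\ln(2A)\le4H\ln A.\qquad∎$$

**Lemma 5.** *Let $U_1,\dots,U_M$ be independent and uniform on $(0,1)$, and let $\epsilon\in(0,1)$. Let $I$ be the first $i<M$ with $U_i\le\epsilon$, or $I=M$ if there is none. Then*
$$\mathbb EQ_F(U_I)=m_F+\big(1-(1-\epsilon)^{M-1}\big)G_F(\epsilon).$$

*Proof.* The event $I=M$ has probability $(1-\epsilon)^{M-1}$. On this event, $U_I$ is uniform on $(0,1)$. On its complement, $U_I$ is uniform on $(0,\epsilon)$. ∎
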